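# Agents Not Worth Manipulating: Exact Truthfulness with Small Regret in Large Anonymous Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Kolumbus and Nisan showed that the user of a regret-minimizing agent can often profit by giving it a false utility function. We ask whether agents can be designed so that this never pays, while they still nearly best-respond for their users.

We study anonymous games with $n$ users, a fixed number of actions, and private Lipschitz utilities. We assume that each user has a *stake*: at some distribution of play, her own action changes her utility by at least a fixed constant. We construct coordinating agents for which truthful declaration is exactly a dominant strategy in the long-run meta-game, and whose average regret is $O(\log n/\sqrt n)$. They use no money, prior, or verification.

With at least three actions, this regret is optimal up to the logarithm. The stake assumption cannot be dropped: without it, truthful agents have regret bounded away from zero. If fees of size $O(\log n/\sqrt n)$ are allowed, the assumption is unnecessary.

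## 1 Introduction

Consider a platform on which many firms choose production levels, or many drivers choose among a few routes. Each participant describes her preferences to a software agent, which then acts for her in a long sequence of interactions. The platform would like to make two promises. The agent will do nearly as well as possible for the preferences it was given, and the best preferences to give it are the true ones.

Kolumbus and Nisan [1] showed that the first promise does not imply the second. A declaration changes how one agent plays, and hence what the other agents learn. In the resulting *meta-game* between users, lying is profitable even in Cournot competition and in games with a dominant strategy. They call a meta-game *manipulation-free* if truth-telling is an equilibrium. They leave for future work the study of truthfulness over a whole family of games, in the sense of mechanism design. This is the version that a platform needs, since it does not know its users' utilities. **Is there a broad class of games in which agents can have small regret and give no user any reason to lie?**

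Large games are a natural candidate. Differential privacy can limit the effect of one declaration on the other participants, which makes the gain from lying small [3, 4, 5]. For multi-dimensional aggregative games, which include anonymous games, Cummings, Kearns, Roth and Wu [5] bound both this gain and the equilibrium error by $\tilde O(n^{-1/3})$.

A small gain, however, does not imply a small lie. If every declaration is almost optimal, the best one may be far from the truth, and guarantees for the declared game may say little about the true game. The usual ways to obtain exact truthfulness in large markets use private consumption or well-separated types. Here every user cares about what the others do, and types form a continuum.

We show that the gain can be made exactly zero. Fix the number of actions and a Lipschitz bound on the utilities of an anonymous game.

- **Exactly truthful agents exist** if every user's stake is at least a fixed constant. Truth is a dominant strategy in the long-run meta-game, and average regret is $O(\log n/\sqrt n)$, even against the best action in each round (Theorem 1). Small fees can replace the stake assumption (Theorem 2).
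- **The rate is nearly optimal.** With three or more actions, regret plus the gain from lying is $\Omega(1/\sqrt n)$ (Theorem 3).
- **Stakes are needed.** If stakes of size $o(1/n)$ are admitted and there is no money, truthful agents cannot have vanishing regret (Theorem 4).

To our knowledge, Theorem 1 is the first exactly strategy-proof implementation of approximate equilibrium play, without money, in a general class of large games with externalities and a continuum of types. The main idea is to let users vote on which approximate equilibrium is played. Each user's voting weight matches the influence that she could have obtained by lying.

Our agents are built for this purpose and coordinate through their actions. We make no claim that standard algorithms, such as multiplicative weights, have these properties.

## 2 The Meta-Game in Anonymous Games

There are $n\ge2$ users with a common action set $[k]$, where $k\ge 2$. Let $\mathcal S$ be the simplex of distributions on $[k]$. The *histogram* $h(\mathbf a)\in\mathcal S$ of a profile $\mathbf a\in[k]^n$ lists the fraction of users who play each action.

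**Definition 1.** Fix $L\ge1$ and $\kappa\in[0,1]$.

- **Types.** A type is a function $u:[k]\times\mathcal S\to[0,1]$ with $|u(a,z)-u(a,z')|\le L\|z-z'\|_1$. User $i$ with type $u_i$ receives $u_i(a_i,h(\mathbf a))$.
- **Stakes.** The stake of $u$ is $\max_{z,a,c}\,(u(a,z)-u(c,z))$. The parameter space $P(L,\kappa)$ consists of all types with stake at least $\kappa$.
- **Agents.** Each user declares a type in $P(L,\kappa)$ to her agent. The agents play for $T$ rounds. Each sees only its own declaration and the past action profiles.
- **The meta-game.** A user's strategy is her declaration. Her payoff is the limit, as $T\to\infty$, of her expected average true utility.

The stake condition concerns a single histogram, which may differ between users and need not be near an equilibrium. A user may be indifferent among all her actions wherever play actually takes place.

It is convenient to summarize the agents by a *rule*, which maps each profile of declarations to a distribution on $[k]^n$.

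**Definition 2.** A rule is *$\beta$-truthful* if no user can gain more than $\beta$ in expected utility by misreporting, whatever her type and the other declarations. It is *truthful* if $\beta=0$. It has *per-round regret* at most $\varepsilon$ if, for every declared profile and every $i$,

$$\mathbb E\Big[\max_{c}u_i\big(c,h(c,\mathbf a_{-i})\big)-u_i\big(a_i,h(\mathbf a)\big)\Big]\le\varepsilon .$$

*External regret* is defined in the same way, with the maximum outside the expectation.

Truthfulness says that the meta-game is manipulation-free for every profile of true types. Per-round regret bounds both swap regret and external regret.

Our upper bounds are for per-round regret, and our lower bounds are for external regret. The lower bounds apply to arbitrary agents, because their expected empirical play, and any limit point of it, is a rule. The proofs appear in the appendices.

## 3 Games with Stakes

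We begin with an example showing that a large population does not remove manipulation by itself. The actions are *wait*, *signal* and *follow*, numbered $1,2,3$. One user gets $z_3/4$, plus $1/2$ if she signals or $1/2+1/n$ if she waits. Every other user gets $1/2$ from waiting, $0$ from signaling, and $\frac12+\frac14\left(z_2-\frac1{2n}\right)$ from following.

Iterated strict dominance leads everyone to wait. If the first user declares a slight preference for signaling, it leads everyone else to follow. When the agents reach these solutions, her lie gains almost $1/4$ for large $n$.

Adding noise reduces this gain but does not remove the incentive. A user who is nearly indifferent about her own action will still choose her declaration for its effect on the others. Nevertheless, the incentive can be removed.

**Theorem 1.** *For every $k\ge2$, $L\ge1$ and $\kappa\in(0,1]$ there is a constant $C$ such that the following holds for all $n\ge2$, with $\varepsilon_n=C\log n/\sqrt n$. There is a truthful rule on $P(L,\kappa)$ with per-round regret at most $\varepsilon_n$. Moreover, there are agents such that:*

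1. *truthful declaration is a dominant strategy in the meta-game;*
2. *when all users use these agents, each agent's average per-round regret is at most $\varepsilon_n+o(1)$ as $T\to\infty$;*
3. *against arbitrary opponents, each agent's expected average swap regret is at most $\varepsilon_n+o(1)$.*

For example, consider Cournot competition among $n$ firms with quantities $q_1<\dots<q_k$. Let the price $\Pi$ be a Lipschitz function of the average quantity, with $\Pi(q_1)\ne\Pi(q_k)$. Each firm has an arbitrary private cost function with values in $[0,1]$.

As the histogram varies, the profit difference between $q_k$ and $q_1$ varies by at least $(q_k-q_1)|\Pi(q_1)-\Pi(q_k)|$. The stake is therefore at least half this amount, whatever the costs. After rescaling profits, Theorem 1 gives agents to which no firm wants to misreport its costs. In the Cournot duopoly of [1], by contrast, firms typically understate them.

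The main step toward Theorem 1 is a version with fees, which needs no stakes.

**Theorem 2.** *For fixed $k\ge2$ and $L\ge1$, there is a rule on $P(L,0)$ with per-round regret $O(\log n/\sqrt n)$, together with fees of absolute value $O(\log n/\sqrt n)$, such that truthful declaration always maximizes expected utility minus expected fee.*

The construction has four parts.

**Prices.** For each candidate histogram, we compute virtual prices on actions at which the users' smoothed demands produce that histogram. A histogram with small prices is an approximate equilibrium. We draw two candidates from a distribution concentrated on such histograms.

**A runoff.** The users vote between the two candidates. A user can move the prices only to the extent that she is undecided between actions, compared with the rest of the population. This relative indecision is her voting weight. The weights have a bounded sum, which is what permits regret near $n^{-1/2}$.

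**A convex potential.** For each user we write a function of her declaration whose gradient is her allocation. The vote and the smoothed demand supply enough curvature to make this function convex, which gives truthfulness with fees. The delicate point is that all $n$ gradients must describe the same distribution over histograms. The runoff ensures this identically. A small random set of users, whose declarations are ignored, absorbs the remaining imbalance.

**Payment in kind.** To remove the fees, we reserve a small fraction of rounds for fixed histograms. In these rounds, a user with a lower fee plays her favorite action more often. Her stake makes this a usable currency.

## 4 Games That Force Regret

The example above can be made robust to regret $\varepsilon$. Replace the single signaler by about $\varepsilon n$ signalers, each with a preference of strength about $\varepsilon$. Agents with regret $\varepsilon$ must respect these preferences, and the followers must respond to them. Some signaler then moves the outcome by about $1/(\varepsilon n)$ at a personal cost of about $\varepsilon$.

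**Theorem 3.** *Let $k\ge3$, $L\ge1$ and $\kappa\le1/2$. If a $\beta$-truthful rule on $P(L,\kappa)$ has external regret at most $\varepsilon$, then*

$$\varepsilon+\beta\ \ge\ \frac1{404\sqrt n}-\frac2n .$$

Thus, for fixed $k\ge3$, $L\ge 1$ and $0<\kappa\le1/2$, the least regret of truthful agents is $\tilde\Theta(n^{-1/2})$. Allowing a gain from lying as large as the regret saves at most a logarithmic factor.

A rule that is truthful with fees bounded by $f$ is $2f$-truthful without them. So the sum of the regret and the fee bound in Theorem 2 is also nearly optimal for $k\ge3$.

## 5 Games without Stakes

A user with no stake cares only about the histogram, and is in effect a voter. She can still claim to have a dominant action, and an agent with small regret must respect that claim. A large group of such users can therefore veto some histograms. This power is incompatible with strategy-proof voting.

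**Theorem 4.** *Fix $k\ge2$ and $L\ge1$, and let $\kappa_n,\beta_n=o(1/n)$. For every sequence of $\beta_n$-truthful $n$-user rules on $P(L,\kappa_n)$, the external regrets $\varepsilon_n$ satisfy $\liminf_n\varepsilon_n>0$.*

In particular, Theorem 1 fails for $\kappa=0$, even with two actions.

## 6 Further Related Work

The meta-game model is due to Kolumbus and Nisan [1], who also applied it to auctions [2]. A separate literature asks whether a learner can be exploited by an opponent, or whether running a learning algorithm is itself an equilibrium [6, 7]. As in [1], our users choose only declarations. We do not claim that a user gains nothing by overriding her agent's actions.

The closest results concern mediators in large games [3, 4, 5]. They cover classes of games that we do not, and they let players reject recommendations. The mediator of [5] can also optimize a linear objective. Their incentive guarantees are approximate, as are those of the large-market results in [8, 9].

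Exactly strategy-proof mechanisms for large markets are known when people care only about their own consumption [10, 11, 12]. Nissim, Smorodinsky and Tennenholtz [13] obtain exact truthfulness without money by mixing a private mechanism with one that punishes lies. Their general theorem concerns finite type spaces in which different types can be separated by their optimal reactions. Our types may be arbitrarily close, and may have identical best replies but opposite preferences over histograms.

We use several established ideas:

- Candidates are drawn by an exponential mechanism [14]. Huang and Kannan [15] made the welfare-maximizing version of that mechanism truthful with payments. Our assignment at a fixed histogram is likewise an entropy-regularized VCG mechanism.
- We use the correspondence between truthfulness and convex potentials [16], and a quadratic term of the kind used for strong truthfulness [17].
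- Our rebates follow the leave-one-out principle of Bailey [18] and Cavallo [19].
- Following a schedule, with regret minimization as a fallback, appears in [1, 20].
- Theorem 4 is a reduction to Hylland's theorem [21, 22].

## 7 Conclusion

In large anonymous games with stakes, the incentive to manipulate one's own agent can be eliminated by design. With at least three actions, the necessary and sufficient regret is $n^{-1/2}$, up to a logarithm.

We do not know whether the logarithm is needed, what the optimal rate is for two actions, or how quickly stakes may shrink with $n$. It would also be valuable to obtain exact truthfulness from dynamics that have no explicit coordination phase.

## Appendix A. A Truthful Rule with Fees

Fix $M\ge1$. Let $\mathcal V$ be the convex set of $ML$-Lipschitz functions $u:[k]\times\mathcal S\to[0,M]$. Set

$$\Lambda=(k+3)\ln n,\qquad b=\lceil K\Lambda\sqrt n\,\rceil,\qquad \tau=\frac bn,\qquad \rho=\frac{\tau}{4kM}.$$

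We will repeatedly use

$$\tau b\ge K^2\Lambda^2. \tag{1}$$

Constants in $O(\cdot)$, $\lesssim$ and $\gtrsim$ depend only on $k,L,M$, and not on $K$ or $n$. We take $K$ to be a sufficiently large constant, and then $n$ sufficiently large. In particular, $\tau\le1/10$. For smaller $n$, a constant rule satisfies Theorems 1 and 2 after their constants are enlarged.

Designate $b$ users as *anchors* and $b$ others as *spares*. The remaining users are *active*.

**Proposition 1.** *There are a rule on $\mathcal V^n$ and fees $f_i$ for the active users, all depending only on the active users' declarations, with the following properties.*

(a) *Truthful declaration maximizes each active user's expected utility minus her fee.*

(b) *For each active $i$, $\ \mathbb E[\max_c u_i(c,h(\mathbf a))-u_i(a_i,h(\mathbf a))]\lesssim\tau$.*

(c) *$|f_i|\le C_0\tau$ for a constant $C_0=C_0(k,L,M)\ge1$.*

(d) *For each active $j$, $\ \sum_{i\ne j}|f_i-f_i^{(j)}|\lesssim\Lambda^2$, where $f_i^{(j)}$ is computed with $u_j$ replaced by $0$.*

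**Proof of Theorem 2.** Take $M=1$, assign the roles uniformly at random, and charge inactive users nothing. Truthfulness holds for each assignment of roles. A user is inactive with probability $2\tau$, and changing her action moves the histogram by at most $2/n$. By (b), her per-round regret is at most $O(\tau)+2\tau+2L/n$. ∎

We specify rules through the following standard fact.

**Observation 1.** *Let $z$ be a histogram. If $n$ lotteries on $[k]$ sum to $nz$, then they are the marginals of a distribution on profiles with histogram $z$.*

Indeed, the lotteries form a point of a transportation polytope with integer margins, and its vertices are integral.

### A.1 Prices and the runoff

Write $\mathbf 1$ for the all-ones vector, $\mathbf 1_a$ for a coordinate vector, and $\|\cdot\|$ for the Euclidean norm. Let $\operatorname{lse}(\theta)=\ln\sum_a\exp(\theta_a)$, and let $\operatorname{sm}=\nabla\operatorname{lse}$ be the softmax map. At $x=\operatorname{sm}(\theta)$, the Hessian of $\operatorname{lse}$ is

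$$C(x)=\operatorname{diag}(x)-xx^\top=\sum_{a<c}x_ax_c(\mathbf 1_a-\mathbf 1_c)(\mathbf 1_a-\mathbf 1_c)^\top. \tag{2}$$

Let $J$ consist of the active users and the anchors, and put $m=|J|=n-b$. Set $u_j=0$ for anchors. For $j\in J$, define

$$e_j(z)=\frac1k\sum_a u_j(a,z),\qquad s_j(z)=u_j(\cdot,z)-e_j(z)\mathbf 1,\qquad v_j=\frac{s_j}{\tau},\qquad y_j=\operatorname{sm}(v_j).$$

We often omit the argument $z$. For a histogram $z$, define $t(z)$ by

$$nz=(1-\tau)\,t(z)+\frac{\tau m+b}{k}\mathbf 1. \tag{3}$$

The coordinates of $t(z)$ sum to $m$. Let $Z$ be the set of histograms for which they are all positive. This set does not depend on the declarations, and $|Z|\le n^k$.

For $z\in Z$, consider the function

$$G_z(\pi)=\sum_{j\in J}\operatorname{lse}(v_j-\pi)+\langle\pi,t(z)\rangle,\qquad \pi\in\mathbf 1^\perp .$$

Its Hessian is positive definite on $\mathbf 1^\perp$. It is coercive, because it is at least a constant plus $\sum_a t_a(\pi_a-\min_c\pi_c)$. It therefore has a unique minimizer $\pi(z)$, which is smooth in the $v_j$ by the implicit function theorem. Put

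$$W(z)=G_z(\pi(z)),\qquad x_j(z)=\operatorname{sm}(v_j-\pi(z)).$$

The first-order condition is $\sum_{j\in J}x_j=t(z)$.

Call $z$ *near* if $\|\pi(z)\|\le2$. At a near histogram, $x_{ja}$ and $y_{ja}$ agree up to constant factors.

**Lemma 1.**

(i) *Suppose one declaration changes. If $z$ is near before or after the change, then $\pi(z)$ changes by $O(1/b)$.*

(ii) *Some $z\in Z$ has $\|\pi(z)\|\le1/2$.*

**Proof.** On the ball $\|\pi\|\le3$, the anchors make $G_z$ strongly convex with modulus $c_0b$, for a constant $c_0>0$. Suppose that $\|\pi^\circ\|\le2$ and $\|\nabla G_z(\pi^\circ)\|<c_0b$. Along any ray from $\pi^\circ$, the derivative grows at rate at least $c_0b$ for a unit distance. Hence

$$\|\pi(z)-\pi^\circ\|\le\frac{\|\nabla G_z(\pi^\circ)\|}{c_0b}. \tag{4}$$

One declaration changes $\nabla G_z$ by at most $2$, which proves (i).

For (ii), Brouwer's theorem gives $\zeta\in\mathcal S$ with

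$$n\zeta=(1-\tau)\sum_{j\in J}y_j(\zeta)+\frac{\tau m+b}{k}\mathbf 1 .$$

Round $\zeta$ to a histogram $z$ with $\|nz-n\zeta\|_\infty\le1$. Then $t(z)=\sum_jy_j(\zeta)+O(1)$. The anchors contribute $b/k$ to each coordinate, so $z\in Z$.

Lipschitz continuity gives $\|y_j(z)-y_j(\zeta)\|\lesssim1/(n\tau)$. Thus $\|\nabla G_z(0)\|\lesssim1/\tau\le b/K^2$, and (4) applies with $\pi^\circ=0$. ∎

Fix a smooth function $\chi:\mathbf 1^\perp\to[0,1]$ that equals $1$ for $\|\pi\|\le1/2$ and $0$ for $\|\pi\|\ge1$. Put $\psi(\pi)=\chi(\pi/2)^2$. Then $\psi=1$ for $\|\pi\|\le1$, $\psi=0$ for $\|\pi\|\ge2$, and $\|\nabla\psi\|\lesssim\sqrt\psi$.

The *candidate distribution* on $Z$ is

$$q(z)\propto \exp(g(z)),\qquad g(z)=\Lambda\chi(\pi(z)).$$

By Lemma 1(ii),

$$q\{z:\|\pi(z)\|\ge1\}\le n^k\exp(-\Lambda)=n^{-3}. \tag{5}$$

We now define the *voting weights* $w_j(z)$. For distinct actions $a,c$, let

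$$H^{ac}=\sum_{j\in J}y_{ja}y_{jc},\qquad \lambda_j^{ac}=\frac{y_{ja}y_{jc}}{H^{ac}},\qquad \ell_j=\sum_{a\ne c}\lambda_j^{ac},\qquad w_j=\frac{\psi(\pi)\,\ell_j}{8k^2M}.$$

Sums over $a\neq c$ run over ordered pairs. The anchors give $H^{ac}\ge b/k^2$. Therefore

$$w_j\le\ell_j\le \frac{k^2}{b},\qquad \sum_j\ell_j\le k^2,\qquad \sum_jw_j\le\frac1{8M}. \tag{6}$$

For a function $\phi$ on $Z$, write $\Delta\phi=\phi(z)-\phi(z')$. Draw $z$ and $z'$ independently from $q$. Select $z$ with probability $\frac12+B(z,z')$, and otherwise select $z'$, where

$$B(z,z')=\sum_{j\in J}w_j(z)\,\Delta e_j\in\left[-\tfrac18,\tfrac18\right].$$

The selected histogram has distribution

$$p(z)=q(z)\Big(1+\sum_{z'}q(z')\big(B(z,z')-B(z',z)\big)\Big). \tag{7}$$

In particular, $\frac34q\le p\le\frac54q$. For the rest of this appendix, $\mathbb E$ and $\operatorname{Cov}$ refer to independent $z,z'\sim q$, while $\mathbb E_p$ refers to $z\sim p$.

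### A.2 The potential

Fix an active user $i$. Let $W^{(i)}$ be $W$ computed with $v_i=0$, and let $B_{-i}=B-w_i(z)\Delta e_i$. Define

$$U(z)=e_i+(1-\tau)\tau\,\big(W-W^{(i)}\big)+\frac\rho2\|s_i\|^2,$$

$$F(z,z')=\left(\tfrac12+B_{-i}\right)U(z)+\left(\tfrac12-B_{-i}\right)U(z')+\tfrac12w_i(z)(\Delta e_i)^2,$$

$$\Phi_i=\mathbb E F .$$

We regard $\Phi_i$ as a smooth function of the table $(u_i(a,z))_{a\in[k],\,z\in Z}$. Note that $q$ and all the weights depend on this table.

Since $|W-W^{(i)}|\le\|v_i\|_\infty$, both $U$ and $F$ are $O(1)$. By the envelope theorem, the gradient of $U(z)$ with respect to $u_i(\cdot,z)$ is

$$\tilde x_i=(1-\tau)x_i+\frac\tau k\mathbf 1+\rho s_i .$$

This is a lottery, and $\tilde x_{ia}\ge(1-\tau)x_{ia}+3\tau/(4k)$.

Dots will denote derivatives as user $i$'s table moves along a line with direction $\dot u=\dot e\,\mathbf 1+\dot s$, where $\dot s(z)\in\mathbf 1^\perp$. Put

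$$\xi=\dot s/\tau,\qquad \bar\xi=\langle y_i,\xi\rangle,\qquad \alpha=|\dot e|+\|\dot s\| .$$

At a near histogram, let

$$\sigma^2=\sum_a y_{ia}(\xi_a-\bar\xi)^2,\qquad D=\sum_{a\ne c}\lambda_i^{ac}\,|\xi_a-\bar\xi| .$$

At other histograms, set $\sigma=D=0$. Finally, let $R=\sqrt{\psi(\pi)}\,D$. Cauchy–Schwarz and $H^{ac}\ge b/k^2$ give

$$D^2\lesssim\frac{\ell_i\sigma^2}{b}\lesssim\frac{\sigma^2}{b^2},\qquad R^2\lesssim\frac{w_i\sigma^2}{b}. \tag{8}$$

The last inequality is the sense in which voting weight matches influence.

**Lemma 2.** *At every $z\in Z$,*

$$|\dot g|\lesssim\Lambda R,\qquad \sum_j|\dot w_j|\lesssim R,\qquad |\ddot g|\lesssim\frac{\Lambda\sigma^2}b,\qquad \sum_j|\ddot w_j|\lesssim\frac{\sigma^2}b,$$

$$|\dot U|\lesssim\alpha,\qquad \ddot U\gtrsim\tau\big(\sigma^2+\|\dot s\|^2\big).$$

**Proof.** Put $\theta_j=v_j-\pi$, $C_j=C(x_j)$ and $A=\sum_jC_j$. Differentiating $\sum_jx_j=t(z)$ gives $\sum_jC_j\dot\theta_j=0$, that is, $A\dot\pi=C_i\xi$. Since $\dot W=\langle x_i,\xi\rangle$, it follows that

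$$\ddot W=\xi^\top C_i\xi-\dot\pi^\top A\dot\pi=\sum_j\dot\theta_j^\top C_j\dot\theta_j\ \ge 0. \tag{9}$$

We also have $\dot U=\langle\tilde x_i,\dot u\rangle$ and $\ddot U=(1-\tau)\tau\ddot W+\rho\|\dot s\|^2$.

If $z$ is not near, then $g$ and all the weights vanish in a neighborhood of the current table, and the lemma follows. Assume from now on that $z$ is near. By (2), $\xi^\top C_i\xi$ and $\sigma^2$ agree up to constant factors.

*First derivative of the prices.* The matrix $A$ is the Laplacian of a complete graph with edge weights $\omega_{ac}=\sum_jx_{ja}x_{jc}\gtrsim H^{ac}$. Let $\phi\in\mathbf 1^\perp$ solve $A\phi=\mathbf 1_a-\mathbf 1_c$. It is harmonic away from $a$ and $c$, so it has its maximum at $a$ and its minimum at $c$. Moreover,

$$\phi_a-\phi_c=\phi^\top A\phi\ge\omega_{ac}(\phi_a-\phi_c)^2 .$$

Hence $\|\phi\|\lesssim1/H^{ac}$. Expanding $C_i\xi$ by (2), we obtain

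$$\|\dot\pi\|\lesssim\sum_{a<c}\lambda_i^{ac}|\xi_a-\xi_c|\le D\lesssim\sigma/b .$$

Keeping only the term $j=i$ in (9) gives $\sqrt{\ddot W}\ge\sqrt{\xi^\top C_i\xi}-\|\dot\pi\|\gtrsim\sigma$. This proves the bound on $\ddot U$.

*Second derivative of the prices.* Differentiating the softmax twice gives $\ddot x_j=-C_j\ddot\pi+T_j$, where

$$T_{ja}=x_{ja}\Big[\big(\dot\theta_{ja}-\langle x_j,\dot\theta_j\rangle\big)^2-\dot\theta_j^\top C_j\dot\theta_j\Big].$$

By (9), $\sum_j\|T_j\|_1\le2\ddot W\lesssim\sigma^2$. We have $A\ddot\pi=\sum_jT_j$, and $A\succeq c_0b\,I$ on $\mathbf 1^\perp$. Thus $\|\ddot\pi\|\lesssim\sigma^2/b$.

*The weights.* Fix $a\ne c$, and let $\nu=y_{ia}y_{ic}$. This is the only term of $H^{ac}$ that varies. Its derivatives are

$$\dot\nu=\nu\,(\xi_a+\xi_c-2\bar\xi),\qquad \ddot\nu=\nu\big[(\xi_a+\xi_c-2\bar\xi)^2-2\sigma^2\big].$$

So $|\dot\nu|/H^{ac}\le D$ and $|\ddot\nu|\le4\sigma^2$. The quotient rule gives

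$$\sum_j|\dot\lambda_j^{ac}|\le2D,\qquad \sum_j|\ddot\lambda_j^{ac}|\le\frac{2|\ddot\nu|}{H^{ac}}+4D^2\lesssim\frac{\sigma^2}b .$$

The bounds on $g$ and $w_j$ now follow from the chain and product rules, together with (6) and (8). For the first derivatives we also use that $\psi=1$ wherever $\nabla\chi\ne0$, and that $\psi+\|\nabla\psi\|\lesssim\sqrt\psi$. ∎

**Lemma 3.** *For fixed declarations of the other users, $\Phi_i$ is convex on $\mathcal V$.*

**Proof.** Adding a constant to the whole table adds the same constant to $\Phi_i$. In computing $\ddot\Phi_i$, we may therefore assume that $\mathbb E\dot e=0$. Put

$$Q=\tau\,\mathbb E\big[\sigma^2+\|\dot s\|^2\big]+\mathbb E\big[w_i(z)(\Delta\dot e)^2\big].$$

By independence, the last term equals $\mathbb E[w_i(z)(\dot e(z)^2+\dot e(z')^2)]$. Since $w_i\lesssim1/b\le\tau$, we get

$$\mathbb E\big[w_i(z)(\alpha(z)+\alpha(z'))^2\big]\lesssim Q .$$

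Then (8) and Cauchy–Schwarz yield

$$\mathbb E\big[R(z)(\alpha(z)+\alpha(z'))\big]\lesssim\frac Q{\sqrt{\tau b}},\qquad \mathbb ER^2\lesssim\frac{\mathbb E\sigma^2}b\le\frac Q{\tau b}. \tag{10}$$

Let $\Gamma=g(z)+g(z')$. The pair $(z,z')$ has probability proportional to $\exp(\Gamma)$, so

$$\dot\Phi_i=\mathbb E\dot F+\operatorname{Cov}(\dot\Gamma,F), \tag{11}$$

$$\ddot\Phi_i=\mathbb E\ddot F+2\operatorname{Cov}(\dot\Gamma,\dot F)+\operatorname{Cov}(\ddot\Gamma,F)+\mathbb E\big[(\dot\Gamma-\mathbb E\dot\Gamma)^2(F-\mathbb EF)\big]. \tag{12}$$

With $w_i$ evaluated at $z$,

$$\begin{aligned}\ddot F={}&\left(\tfrac12+B_{-i}\right)\ddot U(z)+\left(\tfrac12-B_{-i}\right)\ddot U(z')+w_i(\Delta\dot e)^2\\&+2\dot B_{-i}\,\Delta\dot U+2\dot w_i\,\Delta e_i\,\Delta\dot e\\&+\ddot B_{-i}\,\Delta U+\tfrac12\ddot w_i(\Delta e_i)^2 .\end{aligned}$$

By Lemma 2 and $|B_{-i}|\le1/8$, the first line has expectation at least $c_1Q$, for a constant $c_1>0$. By Lemma 2 and (10), the second line has expectation $O(Q/\sqrt{\tau b})$, and the third has expectation $O(Q/(\tau b))$.

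Lemma 2 also gives

$$|\dot F|\lesssim\alpha(z)+\alpha(z')+R(z),\qquad |\dot\Gamma|\lesssim\Lambda\big(R(z)+R(z')\big).$$

By (10), the last three terms of (12) are respectively

$$O\!\left(\frac{\Lambda Q}{\sqrt{\tau b}}\right),\qquad O\!\left(\frac{\Lambda Q}{\tau b}\right),\qquad O\!\left(\frac{\Lambda^2Q}{\tau b}\right).$$

Using (1), we conclude that $\ddot\Phi_i\ge(c_1-O(1/K))\,Q\ge0$. ∎

### A.3 The rule

For each active user, define

$$X_i(a,z)=\frac{\partial\Phi_i}{\partial u_i(a,z)},\qquad f_i=\langle u_i,X_i\rangle-\Phi_i .$$

**Lemma 4.** *There is a single distribution on action profiles such that $\Pr[a_i=a,\ h(\mathbf a)=z]=X_i(a,z)$ for every active $i$. Its histogram has law $p$, and $X_i(a,z)\le2p(z)\tilde x_{ia}(z)$.*

**Proof.** First take a direction with $\dot s=0$. The prices, the weights and $q$ are then constant, and

$$\dot F=\left(\tfrac12+B\right)\dot e(z)+\left(\tfrac12-B\right)\dot e(z').$$

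Thus $\dot\Phi_i=\mathbb E_p\dot e$. Equivalently, for every active $i$,

$$\sum_aX_i(a,z)=p(z). \tag{13}$$

For a general direction, substitute $B_{-i}=B-w_i\Delta e_i$ in the coefficients of $\dot U$ in (11). Lemma 2 gives

$$\dot\Phi_i=\mathbb E_p\dot U+O\Big(\mathbb E\big[w_i(z)(\alpha(z)+\alpha(z'))\big]+\Lambda\,\mathbb ED\Big). \tag{14}$$

Write $X_i(\cdot,z)=p(z)(\tilde x_i+\eta_i)$. By (13), the coordinates of $\eta_i$ sum to zero.

Apply (14) in the coordinate direction $(c,z)$. At this histogram, $\xi_a-\bar\xi=(\mathbb 1[a=c]-y_{ic})/\tau$. Hence $D\le\ell_i/\tau$. If $z$ is near, we also have

$$D\le\frac{k^2}{b}\sum_ay_{ia}|\xi_a-\bar\xi|\le\frac{2k^2y_{ic}}{\tau b}\lesssim\frac{x_{ic}}{\tau b},$$

and otherwise $D=0$. Since $p\ge\frac34q$,

$$|\eta_{ic}(z)|\lesssim w_i(z)+\mathbb Ew_i+\frac\Lambda\tau\min\left\{\ell_i(z),\frac{x_{ic}(z)}b\right\}.$$

By (1) and (6), this implies

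$$|\eta_{ic}|\lesssim\frac{\tau+x_{ic}}{K^2},\qquad \sum_{i\text{ active}}|\eta_{ic}|\lesssim\frac\Lambda\tau\le\frac b{K^2}. \tag{15}$$

For large $K$, the first bound gives $|\eta_{ic}|\le\tilde x_{ic}$. So $\tilde x_i+\eta_i$ is a lottery bounded by $2\tilde x_i$.

Now draw $z\sim p$, and assign the following lotteries:

- $\tilde x_i+\eta_i$ to each active user $i$;
- $(1-\tau)x_j+\frac\tau k\mathbf 1$ to each anchor $j$;
- $\frac1k\mathbf 1-\frac1b\sum_{i\text{ active}}(\rho s_i+\eta_i)$ to each spare.

The last vector sums to one. It is nonnegative by (15) and $n\rho M/b=1/(4k)$. By (3), the $n$ lotteries sum to $nz$, so Observation 1 applies. ∎

**Proof of Proposition 1.** We use the distribution from Lemma 4.

*Part (a).* A user with type $u$ who declares $u'$ receives, net of her fee,

$$\Phi_i(u')+\langle\nabla\Phi_i(u'),u-u'\rangle .$$

By Lemma 3 this is at most $\Phi_i(u)$, which is her truthful payoff.

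*Part (b).* Suppose that $z$ is near and that action $a$ is worse than the best action by $d$. Then $x_{ia}\lesssim y_{ia}\le\exp(-d/\tau)$, so $d\,\tilde x_{ia}\lesssim\tau$. Now use $X_i\le2p\tilde x_i$. The remaining histograms contribute $O(n^{-3})$, by (5).

*Part (c).* Differentiate in the direction $\dot u=u_i$, so that $f_i=\dot\Phi_i-\Phi_i$. Write $D_i$ for the corresponding $D$. In this direction $\alpha\lesssim1$ and

$$\xi_a-\bar\xi=\ln y_{ia}+\operatorname{Ent}(y_i),$$

where $\operatorname{Ent}$ is Shannon entropy.

Since $y\ln(1/y)$ is bounded, $D_i\lesssim1/b$. Treating separately the coordinates with $y_{ia}<1/n$ also gives $D_i\lesssim\ell_i\ln n+1/n$. Hence $\sum_iD_i\lesssim\Lambda$.

We have $\Phi_i=\mathbb E_pU+O(\mathbb Ew_i)$. Together with (14), this gives

$$f_i=\mathbb E_p[\dot U-U]+O\big(\mathbb Ew_i+\Lambda\,\mathbb ED_i\big),$$

where

$$\dot U-U=(1-\tau)\tau\big(\langle x_i,v_i\rangle-W+W^{(i)}\big)+\frac\rho2\|s_i\|^2=O(1).$$

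Suppose that $\|\pi(z)\|\le1$. The difference $W-W^{(i)}$ lies between the values of the function $\pi\mapsto\operatorname{lse}(v_i-\pi)-\operatorname{lse}(-\pi)$ at the two minimizers. This function is $2$-Lipschitz, so Lemma 1(i) gives

$$W-W^{(i)}=\operatorname{lse}(v_i-\pi(z))-\operatorname{lse}(-\pi(z))+O(1/b).$$

For an arbitrary $\pi\in\mathbf 1^\perp$, put $x=\operatorname{sm}(v_i(z)-\pi)$ and define

$$\gamma_i(z,\pi)=\psi(\pi)\Big[(1-\tau)\tau\big(\langle x,\pi\rangle-\operatorname{Ent}(x)+\operatorname{lse}(-\pi)\big)+\frac\rho2\|s_i(z)\|^2\Big].$$

This function depends on no declaration other than $u_i$. It is bounded by $O(\tau)$. It is also $O(\tau)$-Lipschitz in $\pi$, because $\psi$ has bounded support and the partial derivatives $-x_a(\ln x_a+\operatorname{Ent}(x))$ of $\operatorname{Ent}\circ\operatorname{sm}$ are bounded.

Use the identity $\operatorname{lse}(v_i-\pi)=\langle x,v_i-\pi\rangle+\operatorname{Ent}(x)$, the bound (5), and $\tau/b=1/n$. We obtain

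$$f_i=\mathbb E_p\,\gamma_i(z,\pi(z))+\epsilon_i,\qquad |\epsilon_i|\lesssim\frac1n+\mathbb Ew_i+\Lambda\,\mathbb ED_i. \tag{16}$$

Therefore $|\epsilon_i|\lesssim\Lambda/b\le\tau$, which proves (c). We also get $\sum_i|\epsilon_i|\lesssim\Lambda^2$.

*Part (d).* Replace $u_j$ by $0$. By Lemma 1(i), at each $z$ either the price changes by $O(1/b)$, or both prices have norm greater than $2$. In both cases:

- $g$ changes by $O(\Lambda/b)$;
- $\psi(\pi(z))$ changes by $O(1/b)$;
- $\gamma_i(z,\pi(z))$ changes by $O(\tau/b)$, for each $i\ne j$.

Each $H^{ac}$ changes by a factor of $1+O(1/b)$, and $w_j\lesssim1/b$ before and after the change. Hence $B$ changes by $O(1/b)$. By (7), $p$ changes by $O(\Lambda/b)$ in total variation.

For $i\ne j$, the main term of (16) thus changes by $O(\tau\Lambda/b)=O(\Lambda/n)$. Summing over $i$, and adding the errors $\epsilon_i$ at both profiles, proves (d). ∎

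## Appendix B. Games with Stakes

We prove Theorem 1 by first removing the fees and then constructing the agents. Constants may now depend on $k,L,\kappa$.

### B.1 Removing the fees

Choose a finite $\kappa/(8L)$-net of $\mathcal S$ in the $\ell_1$ norm, consisting of interior points. Round its points to histograms. For large $n$, this gives a $\kappa/(4L)$-net $Z_0$ of constant size, all of whose coordinates are at least a constant $z_{\min}>0$.

For $u\in P(L,\kappa)$ and $z\in Z_0$, let $a^*$ be the first action that maximizes $u(\cdot,z)$. Define

$$d_u(z)=\mathbf 1_{a^*}-\frac1k\mathbf 1,\qquad N(u)=\frac1{|Z_0|}\sum_{z\in Z_0}\langle u(\cdot,z),d_u(z)\rangle .$$

Every term of this sum lies in $[0,1]$. At some point of $Z_0$, two actions differ in utility by at least $\kappa/2$, and that term is at least $\kappa/(2k)$. With $M=2k|Z_0|/\kappa$, we therefore have $1/M\le N(u)\le1$. Hence $\hat u=u/N(u)$ belongs to $\mathcal V$.

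Fix the roles, and apply Proposition 1 to the normalized declarations $\hat u_i$. Let $\delta=8C_0\tau/z_{\min}$, which is less than $1$ for large $n$. Give each active user the *credit*

$$\omega_i=\frac{1-\delta}{\delta}\,(C_0\tau-f_i)\in\left[0,\frac{z_{\min}}4\right].$$

Define $\omega_i^{(j)}$ in the same way from $f_i^{(j)}$. Write $d_i=d_{u_i}$ and $n'=n-2b$. The *rebate* of an active user $j$ is

$$r_j(z)=\frac1{n'}\sum_{i\ne j}\omega_i^{(j)}d_i(z).$$

Here and below, sums over users run over the active ones. The rebate $r_j$ does not depend on $j$'s declaration.

With probability $1-\delta$, the new rule uses the outcome of Proposition 1 and charges no fees. With probability $\delta$, it draws $z$ uniformly from $Z_0$ and assigns the following lotteries:

- $z+\omega_id_i(z)-r_i(z)$ to each active user $i$;
- $z$ to each anchor;
- $z-I(z)/b$ to each spare, where $I=\sum_i(\omega_id_i-r_i)$.

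**Feasibility.** Each of these vectors sums to one, and together they sum to $nz$. The active users' coordinates are at least $z_{\min}/2$. For the spares, note that

$$I=\frac1{n'}\sum_i\omega_id_i+\frac1{n'}\sum_j\sum_{i\ne j}\big(\omega_i-\omega_i^{(j)}\big)d_i .$$

Proposition 1(d) and (1) give $\|I\|_\infty\lesssim1+\Lambda^2/\tau\lesssim b/K^2$. For large $K$, the spares' vectors are nonnegative, and Observation 1 applies.

**Truthfulness.** The declarations of inactive users are ignored. Suppose that an active user $i$ has type $u$ and declares $u'$. Up to a term independent of $u'$, her expected utility is

$$(1-\delta)\langle u,X_i(\hat u')\rangle+\delta\,\omega_i(\hat u')\,\frac1{|Z_0|}\sum_{z\in Z_0}\langle u(\cdot,z),d_{u'}(z)\rangle .$$

The last average is at most $N(u)$, and $\omega_i\ge0$. So her utility is at most

$$(1-\delta)N(u)\Big[\langle\hat u,X_i(\hat u')\rangle-f_i(\hat u')+C_0\tau\Big],$$

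with equality when $u'=u$. By Proposition 1(a), this upper bound is maximized at $u'=u$.

**Regret.** Assign the roles uniformly at random, which preserves truthfulness. By Proposition 1(b) and $N(u)\le1$, the per-round regret is at most

$$O(\tau)+\delta+2\tau+\frac{2L}n=O\!\left(\frac{\log n}{\sqrt n}\right).$$

### B.2 From the rule to agents

The rule reads a declaration only through its table of values at the finitely many histograms. Divide the admissible tables into finitely many classes, according to their favorite actions on $Z_0$. When each user's class is fixed, the law of $(a_i,h(\mathbf a))$ is continuous in the tables, for every $i$. Fix a sequence of admissible tables that is dense in every class.

With horizon $T$, the agents proceed as follows.

1. Each agent selects, among the first $T$ tables of the sequence, the closest one in its own class. If there is none, it selects the first table.
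2. It announces the index in $\lceil\log_2T\rceil$ rounds, using two actions as bits. An invalid announcement is read as the first index.
3. All agents evaluate the rule at the announced tables and obtain the same distribution $\mu$. They follow a common deterministic schedule in which every prefix of length $t$ contains each profile $\mathbf a$ within $k^n$ of $t\mu(\mathbf a)$ times. Always choosing a profile with the largest deficit gives such a schedule.
4. If anyone departs from the schedule, each agent runs a no-swap-regret algorithm [23] for the remaining rounds.

As $T\to\infty$, the announced tables converge to the declared ones within their classes. The limiting utilities are therefore those of the rule, for every true type and every profile of declarations. This proves part 1 of the theorem.

The regret bound of the rule holds for every announced profile. Each agent's total per-round regret up to the first departure is thus at most $\varepsilon_nT+o(T)$, whatever the others announce. This proves part 2. The remaining rounds add $o(T)$ expected swap regret, which proves part 3. ∎

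## Appendix C. Games That Force Regret

**Proof of Theorem 3.** Let $\eta=\varepsilon+\beta+2/n$. We show that $\eta\ge1/(404\sqrt n)$, and we may assume that $\eta\le1/404$. Put $m=\lceil100\eta n\rceil$ and $\phi=m/n$. Then $100\eta\le\phi\le101\eta\le1/4$.

There are $m$ *signalers*. Each has one of the two types

$$u^\sigma(a,z)=\frac{z_3}4+\frac12\,\mathbb 1[a\in\{1,2\}]+\phi\,\mathbb 1[a=\sigma],\qquad \sigma\in\{1,2\}.$$

All other users are *followers*, with

$$u(1,z)=\frac12,\qquad u(3,z)=\frac12+\frac{z_2-\phi/2}{4},\qquad u(a,z)=0\quad\text{for }a\notin\{1,3\}.$$

These types are $1$-Lipschitz and have stake at least $1/2$. At every profile of such types, the regret bound gives, with $z=h(\mathbf a)$,

$$\mathbb E[u_i(c,z)-u_i(a_i,z)]\le\eta\qquad\text{for all }i\text{ and }c. \tag{17}$$

In particular, a signaler of type $\sigma$ fails to play $\sigma$ with probability at most $\eta/\phi$. She plays outside $\{1,2\}$ with probability at most $2\eta$.

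Suppose that all signalers have the same type $\sigma$. Set $(z^*,c^*)=(0,1)$ if $\sigma=1$, and $(z^*,c^*)=(\phi,3)$ if $\sigma=2$. Let $d=\mathbb E|z_2-z^*|$, and let $\bar u(a)$ be a follower's utility with $z_2$ replaced by $z^*$. By (17), every follower satisfies

$$\mathbb E[\bar u(c^*)-\bar u(a_i)]\le\eta+d/4 .$$

The expression inside the expectation is nonnegative. It is at least $1/2$ when $a_i=2$, and at least $\phi/8$ whenever $a_i\ne c^*$.

A follower therefore plays action $2$ with probability at most $2\eta+d/2$. Counting these followers and the signalers who do not play $\sigma$, we get

$$d\le\phi\cdot\frac\eta\phi+2\eta+\frac d2 .$$

Thus $d\le6\eta$, and each follower misses $c^*$ with probability at most $20\eta/\phi\le1/5$. It follows that $\mathbb Ez_3\le1/5$ when $\sigma=1$, and $\mathbb Ez_3\ge\frac34\cdot\frac45=\frac35$ when $\sigma=2$.

Change the signalers from type $1$ to type $2$, one at a time. Some change raises $\mathbb Ez_3$ by at least $2/(5m)$. Let that signaler have true type $u^1$.

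Apart from the term $z_3/4$, she receives at most $1/2+\phi$ when truthful, and at least $1/2-\eta$ when she declares $u^2$. Hence

$$\frac1{1010\,\eta n}\le\frac1{10m}\le\beta+\phi+\eta\le103\,\eta .$$

This gives $\eta\ge1/(323\sqrt n)$, as required. ∎

## Appendix D. Games without Stakes

We use the following case of Hylland's theorem.

**Theorem** ([21]; see [22]). *Consider two voters and three alternatives. Each voter reports a utility vector in $[0,1]^3$ with minimum $0$ and a unique maximum equal to $1$. Suppose that a map from reports to lotteries is strategy-proof, and selects a common favorite with probability one whenever there is one. Then there are fixed probabilities $\omega$ and $1-\omega$ with which it selects the favorites of the first and second voter, respectively.*

**Proof of Theorem 4.** Suppose that $\varepsilon_n\to0$ along a subsequence, and restrict attention to that subsequence. Split the users into two groups, each of size at least $n/3$.

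Let $\phi_1,\phi_2,\phi_3$ be the piecewise linear interpolation weights on $[0,1]$ for the nodes $0$, $2/3$ and $1$. For $v\in[0,1]^3$, define

$$V_v(z)=\sum_{c=1}^3v_c\,\phi_c(z_1),\qquad u^v(a,z)=\frac{V_v(z)}3+\kappa_n\mathbb 1[a=1].$$

The function $V_v$ is $3$-Lipschitz, so $u^v\in P(L,\kappa_n)$ for large $n$.

When the two groups declare $u^v$ and $u^{v'}$, let $F_n(v,v')=(\mathbb E\phi_c(z_1))_{c=1}^3$. This is a lottery on three alternatives. Let $F$ be the pointwise limit of $F_n$ along a nonprincipal ultrafilter.

We need two facts.

*Joint deviations.* Suppose that users of the same type $u^v$ change their declarations one at a time. Each change raises $\mathbb EV_v$ by at most $3(\kappa_n+\beta_n)$. Their joint deviation therefore raises it by at most $3n(\kappa_n+\beta_n)=o(1)$. In particular, $F$ is strategy-proof.

*Forcing an action.* The type $u(a,z)=\mathbb 1[a=c]$ is admissible. A user who declares it plays $c$ with probability at least $1-\varepsilon_n$.

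Suppose that everyone has type $u^v$, and that $v$ has a unique favorite $c$. By jointly forcing actions $1$ and $2$ in suitable proportions, the users can make $z_1$ converge in probability to the node of $c$. By the first fact, $F(v,v)$ must select $c$ with probability one.

If $v'$ has the same unique favorite, the second voter can obtain $c$ by reporting $v$. So $F(v,v')$ also selects $c$ with probability one.

Hylland's theorem now applies to $F$. By symmetry, assume that the second voter has weight at least $1/2$. Take

$$v=\left(1,\tfrac34,0\right),\qquad v'=\left(0,\tfrac12,1\right).$$

Then $\langle v,F(v,v')\rangle\le1/2$.

However, the first group can jointly force its members to play action $2$. This gives $\mathbb E(z_1-2/3)_+\le\varepsilon_n$, and hence $\mathbb EV_v\ge3/4-o(1)$. This contradicts the first fact. ∎
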